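# On the size of the groups in optimal Euclidean microaggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Microaggregation protects numerical microdata by forming groups of at least $k$ records and replacing each record with the centroid of its group. If information loss is the within-groups sum of squares, no group needs more than $2k-1$ records. The same limit has been used for the Euclidean criterion, the sum of the unsquared distances to the centroids. We show that it fails there and determine what it costs. For every $k\ge 3$ there are arbitrarily large univariate datasets whose only optimal partition is a single group. For $k=2$, groups of 2, 3 and 5 records suffice, and 5 may be needed. Limiting groups to $2k-1$ records multiplies the optimal loss by at most $5/4$. If the dimension is unrestricted, no fixed limit guarantees a factor below $5/4-1/k$. In fixed dimension $p$, the worst factor over all $k$ for the limit $tk$ is $1+\Theta(t^{-2/(p+1)})$. Finally, large groups make the problem NP-hard for univariate data written in binary, for every fixed $k\ge3$, while for $k=2$ it can be solved to any precision in polynomial time in any dimension.

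*Keywords:* Microaggregation; Statistical disclosure control; Microdata protection; Group size; Approximation bounds; NP-hardness; $k$-anonymity

## 1. Introduction

Records on persons or companies must be masked before they are released, and the masking should distort them as little as possible. Microaggregation [1,2] does this by publishing averages over groups of similar records. When applied to the quasi-identifier attributes, it yields $k$-anonymity [3]. Privacy requires only a minimum group size. That the groups are also small is a consequence of the way information loss is usually measured.

This paper asks whether optimal groups are still small under the other of the two criteria studied by Domingo-Ferrer, Sebé and Solanas [4], and how much is lost by forcing them to be. We first recall the two criteria and the earlier work, and then state our results.

### 1.1. Two optimality criteria

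A dataset $V$ is a multiset of $n\ge k$ records in $\mathbb R^p$, where $k\ge2$. A *$k$-partition* of $V$ is a partition into groups of at least $k$ records. For a group $G$, let $s(G)=\sum_{x\in G}x$, and let $c(G)=s(G)/|G|$ be its centroid.

The usual criterion is SSE, the sum of the squared distances from the records to their centroids. The *Euclidean criterion* [4, Section 4] uses the distances themselves. The costs of a group $G$ and of a $k$-partition $P$ are

$$\mu(G)=\sum_{x\in G}\|x-c(G)\|,\qquad \mu(P)=\sum_{G\in P}\mu(G).$$

Thus $\mu(P)/n$ is the average distance by which a record is moved. From now on, "cost" and "optimal" refer to $\mu$ unless SSE is named.

### 1.2. Earlier work and the limit of $2k-1$ records

Splitting a group never increases SSE, so some SSE-optimal $k$-partition has no group with more than $2k-1$ records [2]. This fact is used in the polynomial algorithm of Hansen and Mukherjee [5] for univariate data. The multivariate SSE problem is NP-hard [6]. Stamm and Schaub [7] single out the property that splitting is beneficial, and give linear-time algorithms on sorted univariate data for several costs that have it. These include the absolute deviation from the group *median*.

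For the Euclidean criterion, [4] gives an $O(k^2)$-approximation, which Laszlo and Mukherjee [8] improved to $O(k)$. Large constant factors follow from algorithms for lower-bounded facility location [9,10], because the sum of the distances to the centroid is at most twice the sum of the distances to any other point.

The analysis in [4, proof of Lemma 2] takes $2k-1$ as the largest size of an optimal group under the Euclidean criterion as well. However, the centroid does not minimize the sum of distances, so splitting a group can increase its cost.

**Example 1.** Six companies have net profits of $-121, 1, 3, 9, 27$ and $81$ thousand Euros. Let $k=3$. Kept in one group, the records have centroid 0 and cost 242. Table 1 shows that all ten partitions into two triples cost more. □

*Table 1. Running example: costs of the partitions into two triples*

| Grouped with $-121$ | Cost | Grouped with $-121$ | Cost |
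|---|---|---|---|
| 27, 81 | 242.67 | 1, 9 | 256.00 |
| 1, 81 | 244.00 | 3, 9 | 258.67 |
| 3, 81 | 246.67 | 1, 27 | 280.00 |
| 1, 3 | 248.00 | 3, 27 | 282.67 |
| 9, 81 | 254.67 | 9, 27 | 290.67 |

**Definition 1** (*Price of a size limit*). Let $\mathrm{opt}_k(V)$ be the minimum cost of a $k$-partition of $V$. For $L\ge2k-1$, let $\mathrm{opt}_{k,L}(V)$ be the minimum over the $k$-partitions whose groups have at most $L$ records. The price $\rho(k,L,p)$ is the supremum of $\mathrm{opt}_{k,L}(V)/\mathrm{opt}_k(V)$ over the datasets in $\mathbb R^p$ with $\mathrm{opt}_k(V)>0$. We write $\rho(k,L)=\sup_p\rho(k,L,p)$.

The factor of two mentioned above gives $\rho(k,L)\le2$. We know of no better bound, and of no earlier study of optimal group sizes under this criterion.

### 1.3. Contribution and plan of this paper

Section 2 collects elementary facts on the cost $\mu$. Section 3 shows that optimal groups can be arbitrarily large for every $k\ge3$, and that the largest size needed for $k=2$ is five. Section 4 contains the main result:

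$$\frac54-\frac1k\ \le\ \rho(k,L)\ \le\ \frac54\qquad\text{for all } k\ge2 \text{ and } L\ge 2k-1 .$$

Section 5 shows that, in fixed dimension, $\sup_k\rho(k,tk,p)=1+\Theta(t^{-2/(p+1)})$, with constants depending on $p$. Section 6 proves that the univariate problem, with numbers in binary, is NP-hard for every fixed $k\ge3$, in contrast with the criteria of [5,7]. It also solves the case $k=2$ to any precision in any dimension. Section 7 discusses the practical consequences. All lemmata are proven in the Appendix.

## 2. Background: Distances to a centroid

Write $\sigma(G)=\sum_{x\in G}\|x\|$ and $z_+=\max(z,0)$. Costs are invariant under translation, and $\mu(G)=\sigma(G)$ when $c(G)=0$. Projecting the records on a coordinate axis does not increase any cost.

**Lemma 1.** *Every group $G$ has the following properties.*

(a) *$\mu(G)\ge\|x-y\|$ for any two records $x,y$ of $G$, with equality if $G=\{x,y\}$.*

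(b) *$\mu(G)\le\sigma(G)+\|s(G)\|$. Moving each record $x$ to a point $x'$ changes the cost by at most $2\sum_{x\in G}\|x-x'\|$.*

(c) *$\mu(G)^2+\|s(G)\|^2\le|G|\sum_{x\in G}\|x\|^2$.*

(d) *If $p=1$, then $\mu(G)=2\sum_{x\in G}(c(G)-x)_+=2\sum_{x\in G}(x-c(G))_+$.*

## 3. The size of optimal groups

Two lemmata lead to the theorem of this section. The first generalizes Example 1. Its extra records $W$ will be needed in Section 6.

**Lemma 2.** *Let $k\ge3$ and $B>0$. Let $a_i=3^iB$ for $0\le i<m$, and let $A=\sum_i a_i$. Suppose that $A\le M\le A+B/4$, and that $W$ is a multiset of non-negative numbers with $s(W)\le B/4$. Put $C=\{-M,a_0,\dots,a_{m-1}\}$. Then every $k$-partition of $C\cup W$ that does not keep $C$ within one group costs at least $2M+B/3$.*

**Lemma 3.** *In any dimension, a group whose size is even, or odd and at least 7, can be split into pairs and at most one triple without increasing the cost.*

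**Theorem 1** (*Size of optimal groups*).

(a) *For all $n\ge k\ge3$, the only optimal $k$-partition of the univariate dataset $\{-(3^{n-1}-1)/2,\,1,\,3,\dots,3^{n-2}\}$ consists of a single group.*

(b) *Every dataset has an optimal 2-partition whose groups have 2, 3 or 5 records. For some univariate dataset, a group of 5 is necessary.*

**Proof.** For (a), apply Lemma 2 with $B=1$, $m=n-1$, $M=A$ and $W=\emptyset$. The single group has centroid 0 and costs $2M$. Every other $k$-partition costs at least $2M+1/3$.

The first claim of (b) follows from Lemma 3. For the second, the group $\{-43,0,1,6,36\}$ costs 86. Its ten splits into a pair and a triple have the following costs:

- $86\frac13$ if the pair is $\{0,1\}$, $\{1,6\}$, $\{-43,0\}$ or $\{-43,36\}$;
- $88$ if it is $\{0,6\}$, $\{6,36\}$ or $\{-43,1\}$;
- $96\frac13$ if it is $\{1,36\}$ or $\{-43,6\}$;
- $98$ if it is $\{0,36\}$. □

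**Note 1.** In [4], the size limit serves to prove that $\sum_{x\in V}R(x)\le(2k-1)\,\mathrm{opt}_k(V)$, where $R(x)$ is the distance from $x$ to its $(k-1)$-th nearest neighbor. This inequality remains true. Take a group $G$ with centroid 0, and let $r$ be the largest norm in it. The $k-1$ records of smallest norm satisfy $R(x)\le\|x\|+r$, and the others satisfy $R(x)\le2\|x\|$. Hence $\sum_{x\in G}R(x)\le(k+1)\mu(G)$, whatever the size of $G$.

## 4. Approximation error of bounded groups in arbitrary dimension

The following procedure splits a group using only the distances from its records to its centroid.

**Procedure 1** (*Split*). The input is a group $G$ with at least $2k$ records.

1. Write $|G|=m+gk$, with $k\le m\le2k-1$.
2. Sort the records by non-increasing distance to $c(G)$.
3. Put the first $m$ records in a group $G_0$.
4. Cut the rest of the list into consecutive groups $G_1,\dots,G_g$ of $k$ records each.

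Split takes $O(|G|(p+\log|G|))$ arithmetic operations. On the running example it returns $\{-121,81,27\}$ and $\{9,3,1\}$, the best entry of Table 1.

For the analysis, place the origin at $c(G)$ and let $r$ be the smallest norm in $G_0$. The next two lemmata treat $G_0$ and the remaining groups separately. A large value of $\|s(G_0)\|$ worsens the first bound and improves the second at the same rate.

**Lemma 4.** *The group $G_0$ satisfies*

$$\mu(G_0)\le\frac54\sigma(G_0)-\frac{mr}4+\frac34\Big(\|s(G_0)\|-\frac{mr}{4}\Big)_+ .\tag{1}$$

**Lemma 5.** *The remaining groups satisfy both*

$$\sum_{j=1}^g\mu(G_j)\le\sigma(G\setminus G_0)+\frac{kr}4\tag{2}$$

*and*

$$\sum_{j=1}^g\mu(G_j)\le\frac54\sigma(G\setminus G_0)+\frac{5kr}{16}-\frac34\|s(G_0)\|.\tag{3}$$

**Theorem 2** (*Upper bound*). *For every $k\ge2$ and in every dimension, Split returns groups of $k$ to $2k-1$ records whose total cost is at most $\frac54\mu(G)$. Consequently, $\rho(k,L)\le5/4$ for all $L\ge2k-1$.*

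**Proof.** If $\|s(G_0)\|\le mr/4$, add (1) and (2). Since $m\ge k$, the total cost is at most $\frac54\sigma(G_0)+\sigma(G\setminus G_0)$. Otherwise, add (1) and (3), which gives at most

$$\frac54\sigma(G)-\frac{7mr}{16}+\frac{5kr}{16}.$$

In both cases the total is at most $\frac54\sigma(G)=\frac54\mu(G)$. For the last claim, apply Split to every group with at least $2k$ records in an optimal $k$-partition. □

The lower bound comes from a high-dimensional cloud with one outlier. Let

$$\theta=1-\frac1k,\qquad a=\frac{\theta-1/4}{\sqrt\theta},$$

and let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, where $N\ge k$. Define

$$V_N=\{e_1,\dots,e_N,\ (N+1)a\,e_0\}.$$

**Lemma 6.** *As a single group, $V_N$ costs at most $2\sqrt\theta\,N+1$. Every $k$-partition of $V_N$ whose groups have at most $L$ records costs at least*

$$2\sqrt\theta\left(\Big(\frac54-\frac1k\Big)N-\frac L2\right).$$

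**Theorem 3** (*Lower bound*). *For all $k\ge2$ and $L\ge2k-1$, we have $\rho(k,L)\ge5/4-1/k$. Moreover, for $\varepsilon>0$, every $k$-partition of $V_N$ that costs at most $(5/4-1/k-\varepsilon)\,\mathrm{opt}_k(V_N)$ has a group of at least $2\varepsilon N-2$ records.*

**Proof.** For the first claim, divide the second bound of Lemma 6 by the first and let $N\to\infty$. For the second claim, let $L$ be the largest group size. The two bounds give $L\ge2\varepsilon N-5/(4\sqrt\theta)$, and $\theta\ge1/2$. □

Thus $5/4$ is the best constant valid for all $k$. It remains the best one if $2k-1$ is replaced with any larger function of $k$. The lower bound is non-trivial for $k\ge5$.

**Example 2.** For $k=10$ and $N=1000$, the single group $V_N$ costs less than 1899. Every 10-partition with groups of at most 19 records costs more than 2163, an excess of over 13%. □

## 5. Approximation error of bounded groups in fixed dimension

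The dimension of $V_N$ grows with $N$. When the number $p$ of attributes is fixed, raising the limit does reduce the price. The two lemmata below give matching rates. Throughout this section, $t\ge2$ is an integer.

**Lemma 7.** *For every $p$ there is a constant $C_p$, independent of $k$ and $t$, with the following property. Any group $G$ in $\mathbb R^p$ with more than $tk$ records can be split into groups of $k$ to $tk$ records whose total cost is at most $(1+C_p\,t^{-2/(p+1)})\,\mu(G)$.*

**Lemma 8.** *If $k$ is even and $k\ge4096\,p\,t^{2/(p+1)}$, then*

$$\rho(k,tk,p)\ge1+\frac{t^{-2/(p+1)}}{5120\,p}.$$

Applying Lemma 7 to the large groups of an optimal $k$-partition, and using Lemma 8 for the other direction, we obtain the following theorem.

**Theorem 4** (*Price in fixed dimension*). *For every $p\ge1$ and every integer $t\ge2$,*

$$1+\frac{t^{-2/(p+1)}}{5120\,p}\ \le\ \sup_{k\ge2}\rho(k,tk,p)\ \le\ 1+C_p\,t^{-2/(p+1)}.$$

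In other words, for fixed $p$ and small $\varepsilon$, groups of $O(k\,\varepsilon^{-(p+1)/2})$ records suffice to come within a factor $1+\varepsilon$ of the optimum. No smaller power of $1/\varepsilon$ works uniformly in $k$.

## 6. Computational complexity of optimal Euclidean microaggregation

Records are now rational and written in binary.

### 6.1. Univariate data with $k\ge3$

Lemma 2 lets us force a large group. Its cost depends on the sum of the other records that join it, which allows a subset sum to be encoded.

We reduce from the following NP-complete form of Partition [11, problem SP12]. Given positive integers $z_1,\dots,z_N$, decide whether there are signs $\varepsilon_j\in\{-1,1\}$ with

$$\sum_j\varepsilon_j=0\quad\text{and}\quad\sum_j\varepsilon_jz_j=0.\tag{4}$$

Fix $k\ge3$. Put $Z=\sum_jz_j$ and

$$\theta=1-\frac1k,\quad q=N(k+1)+1,\quad \lambda=16kNq,\quad \alpha=\frac1\lambda,\quad\beta=\frac{\alpha}{4\theta}.$$

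For $j=1,\dots,N$, put

$$h_j=1+\frac{z_j}{4kZ},\qquad \pi_j=1-\frac1{2k}+\frac j{4kN},\qquad y_j=\lambda\pi_j,$$

$$\ell_j=kh_j\Big(\frac12-\beta\Big),\qquad u_j=kh_j\Big(\frac12+\beta\Big).$$

The dataset $V=C\cup W$ is built as follows.

- The *cluster* $K_j$ consists of $k-1$ copies of $y_j$, a *lower* record $y_j-\ell_j$ and an *upper* record $y_j+u_j$.
- $W$ consists of the $N$ clusters and one record equal to 0, so that $|W|=q$.
- $C$ is the set of Lemma 2, with $B=4q\lambda$, $m=3\lambda$ and $M=A+\sum_j\big(y_j+(u_j-\ell_j)/2\big)$.

Define the *reduced cost* of a group $H$ as $\nu(H)=\mu(H)-\alpha s(H)$. For every partition $P$ of $V$,

$$\mu(P)=\alpha s(V)+\sum_{H\in P}\nu(H).\tag{5}$$

**Lemma 9.** *The two groups obtained from $K_j$ by removing either its lower or its upper record have the same reduced cost $\nu_j$, and $\nu_j<0$. Every other subset of $K_j$ with at least $k$ records has reduced cost greater than $\nu_j$.*

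**Lemma 10.** *Let $\Gamma=2M+\alpha s(V)+\sum_j\nu_j$. Then $\mathrm{opt}_k(V)\le\Gamma$ if and only if (4) has a solution.*

**Theorem 5** (*Univariate hardness*). *For every fixed $k\ge3$, it is NP-complete to decide whether $\mathrm{opt}_k(V)\le\Gamma$, given a univariate rational dataset $V$ and a rational $\Gamma$ in binary.*

**Proof.** The cost of a univariate partition is rational and can be computed in polynomial time, so the problem is in NP. The dataset above has $O(k^2N^2)$ records, each of polynomial bit length. Lemma 10 completes the reduction. □

The reduction uses exponentially large numbers, so it does not establish strong NP-hardness.

### 6.2. Multivariate data with $k=2$

Partitions into pairs and triples are the subject of simplex matching [12], which Blocki and Williams [13] applied to 2-anonymity via suppression. Groups of five call for a more general tool.

Suppose that each vertex $v$ of a graph has a set $D(v)$ of allowed degrees. A *factor* is an edge set in which every vertex has an allowed degree. We use the following result of Kobayashi [14, Section 6], who builds on Dudycz and Paluch [15]: *if consecutive elements of each $D(v)$ differ by at most 2, and the edge weights are integers in binary, then a factor of minimum weight can be found in polynomial time whenever a factor exists.*

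**Algorithm** (*Optimal 2-partition*).

1. Create a vertex with allowed degree 1 for each record.
2. Create a vertex for each set $S$ of 2, 3 or 5 records, with allowed degrees $\{0,2\}$, $\{0,2,3\}$ or $\{0,2,4,5\}$, respectively.
3. Join $S$ to each $x\in S$ by an edge of weight $\|x-c(S)\|$.
4. Compute a factor of minimum weight.
5. Output each set $S$ that is joined to all its records in the factor. For every other $S$, pair arbitrarily the records joined to it and output the pairs.

**Theorem 6** (*The case $k=2$*). *Given a rational dataset in any dimension and a rational $\varepsilon\in(0,1)$, a 2-partition of cost at most $\mathrm{opt}_2(V)+\varepsilon$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$. For $p=1$, an exactly optimal 2-partition can be found in polynomial time.*

**Proof.** By Theorem 1(b), some factor has weight $\mathrm{opt}_2(V)$. Conversely, take any factor. Every allowed degree of $S$ other than $|S|$ is even, so Step 5 yields a 2-partition. A whole set $S$ costs exactly the weight of its edges. A pair costs $\|x-y\|\le\|x-c(S)\|+\|y-c(S)\|$. Hence the partition costs no more than the weight of the factor.

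The graph has $O(n^5)$ edges, and its degree sets meet the condition of [14]. For $p=1$ the weights are rational and can be scaled to integers. In general, first round each weight with error at most $\varepsilon/(2n)$. Every factor has exactly $n$ edges, so the total loss is at most $\varepsilon$. □

## 7. Practical implications and conclusions

Under the Euclidean criterion, a search restricted to groups of at most $2k-1$ records is not exact, even for one attribute. Its error is nevertheless at most 25%, and no smaller figure is valid for all $k$ and all dimensions. Any approximation guarantee proven against the restricted optimum therefore holds against the true optimum with an extra factor $5/4$.

The results also bear on the choice of criterion. In Theorem 3, for $k\ge5$, one outlier forces every partition close enough to the optimum to merge a constant fraction of the file into one group. A data protector who minimizes the average displacement should thus impose a size limit explicitly. Theorems 2 and 4 bound what that limit costs. All our bounds are worst-case, and we have not measured the effect on real datasets.

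Some questions remain open. For a given $k$, we have determined $\rho(k,L)$ only to within $1/k$. The lower bound of Theorem 4 lets $k$ grow with $t$, so the rate for fixed $k$ may be faster. Finally, our hardness proof relies on a large group, and it does not settle the univariate problem with groups of at most $2k-1$ records.

## Appendix. Proofs

Two auxiliary results come first. Lemma 11 is used for Lemmas 3 and 5, and Lemma 12 is used for Lemma 7. The proofs of Lemmas 1 to 10 then follow in order.

Lemma 11 with the constant $m/4$, and its use on consecutive blocks of a sorted sequence, are known from compressed sensing (Cai, Wang and Xu [16]). Cutting a path through the records into groups, as in the proof of Lemma 7, is a standard device in microaggregation [17].

**Lemma 11.** *If $r_1,\dots,r_m\in[a,b]$ and $a\ge0$, then*

$$\Big(m\sum_i r_i^2\Big)^{1/2}\le\sum_ir_i+\kappa_m(b-a),\qquad\text{where }\ \kappa_m=\max_{j\in\{0,\dots,m\}}\big(\sqrt{mj}-j\big).$$

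*Moreover, $\kappa_m\le m/4$ and $\kappa_3=\sqrt3-1$.*

**Proof.** Put $d_i=r_i-a$. By the triangle inequality in $\mathbb R^m$, the left-hand side is at most $ma+(m\sum d_i^2)^{1/2}$. The function $(m\sum d_i^2)^{1/2}-\sum d_i$ is convex, so its maximum on $[0,b-a]^m$ is attained at a vertex. At a vertex with $j$ non-zero coordinates, its value is $(\sqrt{mj}-j)(b-a)$. Finally, $\sqrt{mj}\le j+m/4$, and $\kappa_3$ is attained at $j=1$. □

**Lemma 12.** *Let $e\in\mathbb R^p$ be a unit vector, let $f(x)=\|x\|-\langle x,e\rangle$, and let $0<\delta\le1$. There is a set $\Omega$ of at most $C'_p\,\delta^{-(p-1)/2}$ unit vectors, with $C'_p$ depending only on $p$, such that every unit vector $v$ lies within distance $(f(v)+\delta)/2$ of a member of $\Omega$.*

**Proof.** For $p=1$, take $\Omega=\{-1,1\}$. Let $p\ge2$. For a unit vector $v$, we have $f(v)=\|v-e\|^2/2$.

Put $\varphi_j=2^j\sqrt\delta$ for $j=0,\dots,J$, where $J$ is the first index with $\varphi_J\ge2$. Then every $\varphi_j$ is less than 4. Cover the cap $\|v-e\|\le\varphi_j$ of the unit sphere by balls of radius $\varphi_j^2/16$ centered on the sphere. By the usual volume argument on the $(p-1)$-dimensional sphere, $O(\varphi_j^{-(p-1)})$ balls suffice, with a constant depending only on $p$. Let $\Omega$ consist of all their centers. Summing the geometric series gives the bound on $|\Omega|$.

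Given $v$, take the first $j$ with $\|v-e\|\le\varphi_j$. If $j=0$, the covering radius is $\delta/16$. If $j\ge1$, then $f(v)>\varphi_j^2/8$, so the covering radius is less than $f(v)/2$. □

**Proof** (*Lemma 1*). Write $c=c(G)$. Part (a) and the first claim of (b) follow from the triangle inequality. For the second claim of (b), note that the centroid moves by at most $\sum\|x-x'\|/|G|$. For (c), the Cauchy–Schwarz inequality gives

$$\mu(G)^2\le|G|\sum_{x\in G}\|x-c\|^2=|G|\sum_{x\in G}\|x\|^2-\|s(G)\|^2 .$$

Part (d) holds because the deviations $x-c$ add up to zero. □

**Proof** (*Lemma 2*). Let $G$ be the group of $-M$. Let $i$ be the largest index with $a_i\notin G$, and let $H$ be the group of $a_i$. Put

$$\tau=\sum_{j\le i}a_j+\frac B4=\frac32a_i-\frac B4>0 .$$

The group $G$ contains every $a_j$ with $j>i$, and $-M$ is the only negative record. Hence $s(G)\ge-\tau$ and $s(H)\le\tau$. Both groups have at least three records, so $c(G)\ge-\tau/3$ and $c(H)\le\tau/3$. By Lemma 1(d),

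$$\mu(G)+\mu(H)\ge2\Big(M-\frac\tau3\Big)+2\Big(a_i-\frac\tau3\Big)=2M+\frac B3 .\qquad\square$$

**Proof** (*Lemma 3*). Place the origin at the centroid of the group $G$. Any pair $\{x,y\}$ costs at most $\|x\|+\|y\|$, which settles the even case.

Let $|G|\ge7$ be odd. Let $T$ consist of three records of smallest norm, and let $r$ be the largest norm in $T$. By Lemmas 1(c) and 11,

$$\mu(T)\le\sigma(T)+(\sqrt3-1)r .$$

Take four other records $x_1,\dots,x_4$, and let $x_i'$ be the point of norm $r$ on the segment from 0 to $x_i$. Then

$$\|x_i-x_j\|\le\|x_i\|+\|x_j\|-2r+\|x_i'-x_j'\| .$$

We have $\sum_{i<j}\|x_i'-x_j'\|^2=16r^2-\|\sum_i x_i'\|^2\le16r^2$, so the six distances $\|x_i'-x_j'\|$ add up to at most $4\sqrt6\,r$. Therefore one of the three pairings of $x_1,\dots,x_4$ costs at most

$$\sum_{i=1}^4\|x_i\|-\Big(4-\frac{4\sqrt6}3\Big)r .$$

Pair the remaining records arbitrarily. Since $4-4\sqrt6/3>0.733>\sqrt3-1$, the total cost is at most $\sigma(G)=\mu(G)$. □

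**Proof** (*Lemma 4*). If $r=0$, the claim follows from Lemma 1(b) and $\|s(G_0)\|\le\sigma(G_0)$. Otherwise, rescale so that $r=1$.

Let $w$ be any vector with $\|w\|\le1/4$, and let $x$ have norm $R\ge1$. By the inequality of the arithmetic and geometric means,

$$\|x-w\|\le\frac{\|x-w\|^2+R^2}{2R}=R-\frac{\langle x,w\rangle}R+\frac{\|w\|^2}{2R}.$$

Adding $\langle x-w,w\rangle$ to both sides, we get

$$\|x-w\|+\langle x-w,w\rangle\le R+\Big(1-\frac1R\Big)\langle x,w\rangle\le R+\frac{R-1}4 .$$

Write $c=c(G_0)$. Sum over $x\in G_0$ and use $\|x-c\|\le\|x-w\|+\|c-w\|$. This gives

$$\mu(G_0)\le\frac54\sigma(G_0)-\frac m4+m\big(\|c-w\|-\langle c-w,w\rangle\big).$$

If $\|c\|\le1/4$, choose $w=c$, and the last term vanishes. Otherwise choose $w=c/(4\|c\|)$. The last term is then $\frac34m(\|c\|-\frac14)=\frac34(\|s(G_0)\|-\frac m4)$. □

**Proof** (*Lemma 5*). Put $Q_j=(k\sum_{x\in G_j}\|x\|^2)^{1/2}$. The norms in $G_1,\dots,G_g$ lie in subintervals of $[0,r]$ with disjoint interiors. Hence Lemma 11 gives

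$$\sum_{j=1}^gQ_j\le\sigma(G\setminus G_0)+\frac{kr}4 .$$

By Lemma 1(c), $\mu(G_j)^2+\|s(G_j)\|^2\le Q_j^2$. In particular $\mu(G_j)\le Q_j$, which proves (2).

The vector $(1,3/4)$ has norm $5/4$, so the Cauchy–Schwarz inequality also gives

$$\mu(G_j)+\frac34\|s(G_j)\|\le\frac54Q_j .$$

Since $s(G)=0$, we have $\sum_{j\ge1}\|s(G_j)\|\ge\|s(G_0)\|$. Summing over $j$ proves (3). □

**Proof** (*Lemma 6*). The centroid of $V_N$ is $ae_0+\frac1{N+1}\sum_{i\ge1}e_i$. Its squared distance to each $e_i$ with $i\ge1$ is

$$a^2+1-\frac2{N+1}+\frac N{(N+1)^2}\le a^2+1 .$$

Its distance to the outlier is at most $Na+1$. Since $\sqrt{1+a^2}=(\theta+1/4)/\sqrt\theta$, we have $a+\sqrt{1+a^2}=2\sqrt\theta$, and the first claim follows.

Now take a $k$-partition whose groups have at most $L$ records. By projection on $e_0$ and Lemma 1(d), the group of the outlier costs at least $2\theta Na=2\sqrt\theta\,(\theta-1/4)N$. In any other group, of size $m\ge k$, each record is at distance $\sqrt{1-1/m}\ge\sqrt\theta$ from the centroid. These groups hold at least $N-L$ records. The total is at least $2\sqrt\theta\,(\theta+1/4)N-\sqrt\theta\,L$, as claimed. □

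**Proof** (*Lemma 7*). Place the origin at $c(G)$. Let $T$ consist of $(t-1)k$ records of largest norm, and let $U=G\setminus T$. Then $|U|>k$, and the largest norm $r$ in $U$ satisfies

$$r\le\frac{\mu(G)}{(t-1)k}\le\frac{2\mu(G)}{tk}.\tag{6}$$

Choose a unit vector $e$ with $\langle s(U),e\rangle=\|s(U)\|$. Take $f$ and $\Omega$ from Lemma 12, with $\delta=t^{-2/(p+1)}$. Since $s(T)=-s(U)$, Lemma 1(b) gives

$$\mu(T)\le\sigma(T)+\sum_{x\in U}\langle x,e\rangle=\mu(G)-\sum_{x\in U}f(x).\tag{7}$$

We keep $T$ as one group and partition $U$. By Lemma 12 and the homogeneity of $f$, each $x\in U$ can be moved to a point $x'=\|x\|w$, with $w\in\Omega$, so that

$$2\|x-x'\|\le f(x)+\delta\|x\| .$$

The moved records lie on $|\Omega|$ segments of length $r$ that start at the origin. List them segment by segment, by increasing norm within each segment. The polygonal path through this list has length at most $2r|\Omega|$.

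Cut the list into consecutive groups of $k$ to $2k-1$ records. The distance from a moved record to the centroid of its group is at most the length of that group's part of the path. So the moved groups cost at most $4kr|\Omega|$ in total. By Lemma 1(b), the corresponding groups of original records cost at most

$$4kr|\Omega|+\sum_{x\in U}f(x)+\delta\mu(G).\tag{8}$$

Add (7) and (8), and use (6). The total cost is at most

$$\Big(1+\delta+\frac{8C'_p\,\delta^{-(p-1)/2}}t\Big)\mu(G)=\big(1+(1+8C'_p)\,\delta\big)\mu(G).\qquad\square$$

**Proof** (*Lemma 8*). Put $b=\lceil t^{1/(p+1)}\rceil$ and $\eta=1/(8pb^2)$. Then $\eta\ge t^{-2/(p+1)}/(32p)$, and hence $k\ge128/\eta$. Place $k/2$ records at each of the sites

$$(1+i_1\eta,\ i_2\eta,\ \dots,\ i_p\eta),\qquad1\le i_1\le8pb^2,\quad1\le i_2,\dots,i_p\le b,$$

where the indices are integers. This cloud $X$ has $N=4pkb^{p+1}\ge4tk$ records. Their first coordinates lie in $[1,2]$ and add up to some $S\le2N$. Let $V$ consist of $X$ and the outlier $-s(X)$, so that $c(V)=0$.

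Each $x\in X$ with first coordinate $x_1$ satisfies

$$\|x\|\le x_1+\frac{(p-1)b^2\eta^2}{2}\le x_1+\frac{\eta}{16}.$$

Therefore

$$\mu(V)\le2\sigma(X)\le2S+\frac{N\eta}8\le5N .\tag{9}$$

Take a $k$-partition whose groups have at most $tk$ records. In the group of the outlier, the first coordinate of the centroid is at least $-S/k$. By projection and Lemma 1(d), this group costs at least $2S-2S/k\ge2S-N\eta/32$.

Let $H$ be any other group. The open ball of radius $\eta/2$ around $c(H)$ contains at most one site, and so at most $k/2\le|H|/2$ records of $H$. Thus $\mu(H)\ge|H|\eta/4$. These groups hold at least $N-tk\ge3N/4$ records, so together they cost at least $3N\eta/16$.

By (9), the whole partition costs at least

$$2S+\frac{5N\eta}{32}\ge\mu(V)+\frac{N\eta}{32}\ge\Big(1+\frac\eta{160}\Big)\mu(V).$$

Since $\mu(V)\ge\mathrm{opt}_k(V)>0$, the lemma follows. □

**Proof** (*Lemma 9*). We omit the index $j$ from $h,\pi,y,\ell,u$. Note that

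$$1\le h\le1+\frac1{4k},\qquad1-\frac1{2k}<\pi\le1-\frac1{4k},\qquad0<\ell<u\le k<y .$$

Without its upper record, the cluster costs $2\theta\ell$ and has sum $ky-\ell$. Its reduced cost is then $(2\theta+\alpha)\ell-k\pi$. Without its lower record, its reduced cost is $(2\theta-\alpha)u-k\pi$. Since $\alpha=4\theta\beta$, both are equal to

$$\nu_j=\theta kh(1-4\beta^2)-k\pi .$$

This is negative, because $\theta h<1-3/(4k)<\pi$.

Any other subset $H$ with at least $k$ records contains both the lower and the upper record. By Lemma 1(a), $\mu(H)\ge\ell+u=kh$. Also, $\alpha s(H)\le\alpha s(K_j)=(k+1)\pi+8\theta\beta^2kh$. Hence

$$\nu(H)-\nu_j\ge h(1-4\theta k\beta^2)-\pi .$$

The right-hand side is positive, because $4\theta k\beta^2=k\alpha^2/(4\theta)<1/(4k)$. □

**Proof** (*Lemma 10*). We begin with three observations.

(i) Each record of $K_j$ is within distance $k$ of $y_j$. Consecutive values $y_j$ differ by $4q$, and $4q\le y_j\le\lambda-4Nq$. Since $q>k$, records in different clusters are more than $2q$ apart, and they are more than $2q$ away from 0.

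(ii) All records of $W$ lie in $[0,\lambda]$. Hence $s(W)\le q\lambda=B/4$ and $A\le M\le A+B/4$, so Lemma 2 applies. Also, $\alpha s(W)\le q$ and $s(C)\le0$.

(iii) Condition (4) is equivalent to $\sum_j\varepsilon_jh_j=0$. Indeed, this sum is the integer $\sum_j\varepsilon_j$ plus the term $\sum_j\varepsilon_jz_j/(4kZ)$, whose absolute value is less than 1.

Given signs $\varepsilon_j$, let $G_\varepsilon$ consist of $C$, the record 0, the upper record of each $K_j$ with $\varepsilon_j=1$, and the lower record of each $K_j$ with $\varepsilon_j=-1$. By the choice of $M$,

$$s(G_\varepsilon)=\frac k2\sum_j\varepsilon_jh_j .\tag{10}$$

Suppose that the signs satisfy (4). Then $s(G_\varepsilon)=0$, so $\nu(G_\varepsilon)=\mu(G_\varepsilon)=2M$. Let the $k$ remaining records of each cluster form a group. By (5) and Lemma 9, this $k$-partition costs exactly $\Gamma$.

Conversely, let $P$ be a $k$-partition with $\mu(P)\le\Gamma$. By (5),

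$$\sum_{H\in P}\nu(H)\le2M+\sum_j\nu_j<2M .\tag{11}$$

By (ii), $\Gamma\le2M+q<2M+B/3$. Lemma 2 then shows that one group $G$ contains $C$. Its size lies between $3\lambda+1$ and $3\lambda+1+q<4\lambda$, so

$$\frac2{|G|}<\alpha<\frac4{|G|}.$$

Write $s=s(G)$. By (ii), $\alpha s\le q$. Lemma 1(d) gives $\mu(G)\ge2M+2s/|G|$, and a further term $2s_+/|G|$ can be added if $G$ contains the record 0. Considering the two signs of $s$ separately, we obtain:

- In all cases, $\nu(G)\ge2M-q$.
- If $G$ contains the record 0, then $\nu(G)\ge2M$, with equality only if $s=0$.

Suppose that some group other than $G$ is not contained in a cluster. By (i) and Lemma 1(a), it costs more than $2q$. Then $\sum_{H\ne G}\nu(H)>2q-\alpha s(W)\ge q$, which together with $\nu(G)\ge 2M-q$ contradicts (11).

So every group other than $G$ lies within a cluster, and the record 0 belongs to $G$. A cluster has $k+1<2k$ records and thus contains at most one group. By Lemma 9, cluster $K_j$ contributes at least $\nu_j$ to $\sum_{H\ne G}\nu(H)$. Equality holds only if it gives exactly one record to $G$, either the lower or the upper one.

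Now (11) forces equality for $G$ and for every cluster. Hence $G=G_\varepsilon$ for some signs $\varepsilon_j$, and $s(G)=0$. By (10) and (iii), these signs satisfy (4). □
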